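# Two generic perturbations of the decay rates determine a minimal network without bottlenecks, including its hidden states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without prior information, network reconstruction with additive inputs requires one targeted input per measured species and does not reveal the links among hidden species. This paper applies minimal realization to a different kind of experiment. We consider an analytic network at rest with one input, $p$ measured states, $h$ hidden states and a controllable and observable linearization. It is perturbed by two agents, each of which changes the decay rates of all species in proportion to its dose, with unknown sensitivities. For every such network and almost all sensitivities, all minimal realizations of the exact responses in $h+4$ constant-dose experiments have the same linearized dynamical structure function. If no group of two or more species has a single entry and a single exit, they also have the same hidden links and nonlinear kinetics, up to the names and units of the hidden states. One agent is not enough in general, and for $p>h(2h+1)$ some networks require at least $h+1$ experiments.

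## I. Introduction

In most biological networks only a few species can be recorded, and one would like to know how many others there are and how they are wired. A transfer function does not contain this information, since a change of state coordinates preserves it while changing the wiring.

Gonçalves and Warnick [1] introduced dynamical structure functions to describe the causal relations among $p$ measured species. Without prior information, their reconstruction uses $p$ experiments, each aimed at one of these species. Yuan, Stan, Warnick and Gonçalves [2] then used minimal realizations to estimate the number of hidden states, and [3] extended their method. The wiring of the hidden states is regarded there as out of reach. With additive inputs this is correct, because mixing the hidden coordinates changes no response.

Many perturbations are neither additive nor targeted. A protease, for example, shortens the lifetimes of many species by different and unknown amounts. We call such a perturbation an *agent*, and assume the following:

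- **(E.1)** an agent changes only the decay rates, in proportion to its dose, and does not move the rest state;
- **(E.2)** the dose is constant during an experiment, which records exactly the response of the measured species to a single input.

We prove three things for networks with $h$ hidden states and a controllable and observable linearization. The sensitivities to the agents are assumed generic, but the network is not.

First, two agents and $h+4$ experiments determine the dynamical structure function of the linearization, whatever the value of $p$. Here "determine" means that all models of minimal order that fit the data agree.

Second, if the network has no bottleneck (Definition 3), the same data determine its entire vector field, up to relabeling and rescaling the hidden species.

Third, the design is nearly optimal. One generic agent can fail even if all its doses are tested, and for $p>h(2h+1)$ there are networks for which any $h$ experiments fail.

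Earlier work reduces the experimental burden by assuming sparsity [4] or a known topology [5], [6]. Identification under several constant feedback laws goes back to [7]. Sontag [8] bounds the number of scalar measurements needed in terms of the number of parameters, which here is of order $(p+h)^2$ for linear networks and infinite for analytic ones.

The closest results come from two other areas. A linear network with an agent is a bilinear system. If the dose could be switched during an experiment, bilinear realization theory would recover the network, but Sontag, Wang and Megretski [9] showed that constant inputs do not identify generic single-input single-output bilinear systems. If instead every decay rate could be set separately to known values, the linear problem would be that of recovering a matrix from its principal minors [10]–[12]. We use Loewy's theorem [10] for that problem. Our main step shows that two unknown agents at a few constant doses give as much information as this complete control.

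Section II introduces the model and studies what complete control of the decay rates reveals. Section III contains the main theorem and the lower bound. Section IV gives an example and Section V concludes. Two claims are proved in the Appendix.

## II. System Model

A *network* is a system
$$\dot x=F(x,u),\qquad y=Cx,\qquad C=[I_p\ \ 0],\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R$, $F$ is real analytic near the origin and $F(0,0)=0$. The coordinates of $x$ are the species, and the last $h=n-p\ge1$ are hidden. The linearization is $(A,B,C)$, with $A=\partial_xF(0,0)$ and $B=\partial_uF(0,0)$.

Partition $A$ and $B$ into measured and hidden blocks. Let
$$[W\ \ V]=[A_{11}\ \ B_1]+A_{12}(sI-A_{22})^{-1}[A_{21}\ \ B_2],$$
and let $R$ be the diagonal part of $W$. The *dynamical structure function* [1] is the pair
$$Q=(sI-R)^{-1}(W-R),\qquad P=(sI-R)^{-1}V.$$

We write $[\delta]$ for the diagonal matrix with diagonal $\delta$, and $s+\delta$ for the vector $s\mathbf 1+\delta$. An agent with sensitivities $\alpha\in\mathbb R^n$, given at dose $t$, changes (1) into
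$$\dot x=F(x,u)-t[\alpha]x.\tag{2}$$
An *experiment* records the response of (2), that is, its input-output map from $x(0)=0$ for small piecewise continuous inputs on finite time intervals. For a linear network this amounts to one step response. In general it determines the transfer function $\mathcal G(s+t\alpha)$ of the linearization, where
$$\mathcal G(\lambda)=C([\lambda]-A)^{-1}B,\qquad \chi(\lambda)=\det([\lambda]-A),\qquad\lambda\in\mathbb C^n.$$

**Definition 1.** A network is *minimal* if its linearization is controllable and observable.

**Definition 2.** A *realization* of a set of experiments is a network with $p$ measured species, together with sensitivities for each agent, that gives the same responses at the same doses. It is a *minimal realization* if no realization has fewer states.

**Definition 3.** A set $S$ of at least two species, with complement $\bar S$, is a *bottleneck* if
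$$\operatorname{rank}[B_S\ \ A_{S\bar S}]\le1\qquad\text{and}\qquad\operatorname{rank}\begin{bmatrix}C_S\\A_{\bar SS}\end{bmatrix}\le1,$$
where $B_S$ and $C_S$ are the rows of $B$ and the columns of $C$ indexed by $S$.

Thus at most one scalar signal enters a bottleneck and at most one leaves it. If $p=1$, the set of all species is a bottleneck.

Let $(A',B',C')$ be a real triple of order $n$ in which $C'$ selects $p$ distinct coordinates, not necessarily the first ones. Primes will always mark the objects attached to a second system. We call the triple *rate equivalent* to $(A,B,C)$ if $\chi'=\chi$ and $\mathcal G'=\mathcal G$. Rate equivalent triples respond identically to every change of the decay rates.

**Proposition 1.** *If the network is minimal, every rate equivalent triple has the same dynamical structure function.*

*Proof.* For a set $J$ of species, let $\mathcal G^J$ be the limit of $\mathcal G$ as $\lambda_j\to\infty$ for each $j\in J$ in turn. In either triple, this is the response after deleting $J$. Put $\Phi=([\lambda]-A)^{-1}$. For a measured species $j$, the Sherman–Morrison formula gives
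$$\mathcal G-\mathcal G^{\{j\}}=\frac{C\Phi e_j}{\Phi_{jj}}\,\mathcal G_j.\tag{3}$$

Suppose that output $j$ of the second triple is its species $k\ne j$. Then $\mathcal G^{\{k\}}_j=0$. Applying (3) to the first triple with $k$ deleted gives $\mathcal G^{\{k\}}=\mathcal G^{\{j,k\}}$. Exchanging the triples gives $\mathcal G^{\{j\}}=\mathcal G^{\{j,k\}}$. Hence deleting the species that carries output $j$ has the same effect in both triples.

Controllability gives $\mathcal G_j\not\equiv0$, so the fraction in (3) is the same for both. At $\lambda=s\mathbf 1$ it is column $j$ of $(sI-W)^{-1}$ divided by its diagonal entry. Therefore $sI-W$ and $sI-W'$ differ by a scaling of the rows. Normalizing the diagonal of either to one gives $I-Q$, and $P=(I-Q)\mathcal G(s\mathbf 1)$. ∎

A *cut* of a square matrix is a partition of its indices into two sets, each with at least two elements, such that both off-diagonal blocks have rank at most one. Loewy's theorem [10] states the following. Let $X$ be an irreducible matrix of size at least four, over any field, with no cut. If $X'$ has the same corresponding principal minors, then $X'$ or its transpose is diagonally similar to $X$.

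**Proposition 2.** *If the network is minimal and has no bottleneck, every rate equivalent triple equals $(DAD^{-1},DB,C)$ for an invertible diagonal matrix $D$ with $D_{jj}=1$ for $j\le p$.*

*Proof.* We have $p\ge2$. Let $k_1=(1,\dots,1)$ and $k_2=(1,2,\dots,p)$ be the rows of a matrix $K$. For a real $\omega\ne0$, add two indices to form
$$\hat A=\begin{bmatrix}0&\omega&k_1C\\ \omega&0&k_2C\\ B&B&A\end{bmatrix},$$
and form $\hat A'$ in the same way. Taking a Schur complement shows that $\det(\operatorname{diag}(\mu_1,\mu_2,\lambda)-\hat A)$ depends on the triple only through $\chi$ and $\mathcal G$. So $\hat A$ and $\hat A'$ have the same principal minors. By minimality, every species is reached from the input and reaches a measured species. Hence $\hat A$ is irreducible.

Suppose that $\hat A$ has a cut with both new indices on one side, and let $S$ be the other side. Any two columns of $K$ are independent, so $S$ contains at most one measured species. Then $KC_S$ and $C_S$ have the same row space, and $S$ is a bottleneck. This is excluded.

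Suppose next that a cut separates the new indices, so that it splits the species into nonempty sets $S$ and $\bar S$. Its rank conditions read
$$\omega A_{S\bar S}=B_Sk_1C_{\bar S},\qquad \omega A_{\bar SS}=B_{\bar S}k_2C_S.$$
For all but finitely many $\omega$, these force both sides of both equations to vanish. Then $A$ is block diagonal, and minimality gives $B_S\ne0$ and $k_1C_{\bar S}\ne0$, a contradiction.

For such an $\omega$, Loewy's theorem applies. The transposed case is impossible, because $KC$ has rank two and $[B'\ \ B']$ does not. So $\hat A'=\hat D\hat A\hat D^{-1}$ with $\hat D=\operatorname{diag}(d_1,d_2,D)$. The two copies of $B'$ give $d_1=d_2$, and we may take both to be one. Finally, the first row of $KC'=KCD^{-1}$ shows that $C'$ selects the first $p$ species and that $D_{jj}=1$ for them. The second row gives $C'=C$. ∎

**Remark 1.** The condition on bottlenecks cannot simply be dropped. The rest of a linear network sees a hidden bottleneck $S$ only through a scalar function $c^T([\lambda_S]-A_{SS})^{-1}b$. Replacing $(A_{SS},b,c)$ by $(A_{SS}^T,c,b)$ reverses all links inside $S$ and changes no response. This is the cut-transpose operation of [11], [12].

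## III. Reconstruction by minimal realization

We use the following $h+4$ experiments: a first agent, with sensitivities $\alpha$, at the doses $0,1,\dots,h+1$, and a second agent, with sensitivities $\beta$, at the doses $1$ and $2$. For a minimal network $h$ need not be known in advance, since the transfer function at dose $0$ has McMillan degree $p+h$.

**Theorem 1.** *Let (1) be a minimal network. For almost every $\alpha\in\mathbb R^n$ and, given $\alpha$, almost every $\beta\in\mathbb R^n$, each minimal realization $(F',\alpha',\beta')$ of these experiments has $h$ hidden states and the following properties.*

*(a) After relabeling, its linearization is rate equivalent to $(A,B,C)$. In particular, it has the same dynamical structure function.*

*(b) If (1) has no bottleneck, then after relabeling and rescaling the hidden species, $F'=F$ near the origin, $\alpha'=\alpha$ and $\beta'=\beta$.*

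The idea is that the first agent leaves only finitely many candidates, and the second eliminates the wrong ones.

*Proof.* The experiment at dose $0$ shows that a minimal realization has exactly $n$ states, and that its linearization is controllable and observable. The triple $(A-[\delta],B,C)$ is controllable and observable for $\delta$ outside a proper algebraic set. We may therefore assume that it is so in all the experiments, and that $\alpha$ has distinct entries. Put
$$A_t=A-t[\alpha],\qquad N(s,t)=sI-A_t.$$

***Step 1: Extend the data to all doses of the first agent.***

Partition $N$ into measured and hidden blocks, and let
$$E(s,t)=[\,(\det N_{22})I_p\quad -N_{12}\operatorname{adj}N_{22}\,].$$
Then $E$ has total degree at most $h$, and
$$EN=\Theta C,\tag{4}$$
where $\Theta$ is a $p\times p$ polynomial matrix of total degree at most $h+1$. Its leading term in $s$ is $s^{h+1}I_p$, so it is nonsingular. The corresponding matrices of the realization satisfy $\Theta'\mathcal G'(s+t\alpha')=E'B'$.

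Write $\Theta'=\sum_l\Theta'_l(t)s^l$. Division by $sI-A_t$ gives
$$\Theta'C=XN+Y,\qquad Y(t)=\sum_l\Theta'_l(t)CA_t^l,$$
where $X$ has total degree at most $h$ and $Y$ has degree at most $h+1$. Hence
$$\Theta'\big(\mathcal G(s+t\alpha)-\mathcal G'(s+t\alpha')\big)=(XB-E'B')+Y(t)(sI-A_t)^{-1}B.$$

At each of the $h+2$ doses the left side vanishes. The polynomial and strictly proper parts on the right then vanish separately, and controllability gives $Y(t)=0$. Both $XB-E'B'$ and $Y$ have degree at most $h+1$ in $t$, so they vanish identically. Thus
$$\mathcal G'(s+t\alpha')=\mathcal G(s+t\alpha)\quad\text{identically in }s,t.\tag{5}$$

***Step 2: Reduce to finitely many candidates.***

By the uniqueness of minimal linear realizations at dose $0$, there is an invertible $T$ with $A=TA'T^{-1}$, $B=TB'$ and $CT=C$. By (5), the matrix $M=T[\alpha']T^{-1}$ satisfies
$$C(sI+tM-A)^{-1}B=\mathcal G(s+t\alpha).\tag{6}$$

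**Claim 1.** *For almost every $\alpha$, only finitely many matrices $M$ satisfy (6), and each has the eigenvalues $\alpha_1,\dots,\alpha_n$.*

The proof is in the Appendix. It follows that $\alpha'$ is a permutation of $\alpha$. The columns of $T$ are eigenvectors of $M$, so $M$ determines them up to order and scale. Their scale affects neither $\chi'$ nor $\mathcal G'$. Therefore $(\chi',\mathcal G')$ belongs to a finite list, which does not depend on $\beta$.

***Step 3: Eliminate the wrong candidates.***

Fix a member of the list and a triple that represents it. If it fits the last two experiments with sensitivities $\beta'$, then
$$\chi'(s+k\beta')=\chi(s+k\beta),\qquad k=1,2.\tag{7}$$
We first show that, for $\beta\in\mathbb C^n$ outside a proper algebraic set, (7) forces $\beta'$ to be a permutation of $\beta$.

Otherwise, the set of $\beta$ that admit another solution is constructible and Zariski dense, so it contains a nonempty Zariski open set. Choose $\beta$ with distinct entries in that open set. For all small $w\neq0$, the vector $\beta/w$ then admits a solution $\beta'=v/w$, where $v$ is not a permutation of $\beta$. After rescaling $s$, equations (7) say that
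$$\det(sI+[v]-\varepsilon A')=\det(sI+[\beta]-\varepsilon A)\tag{8}$$
holds both for $\varepsilon=w$ and for $\varepsilon=w/2$.

By Gershgorin's theorem, every solution $v$ of (8) lies within $O(\varepsilon)$ of $\Pi\beta$ for some permutation matrix $\Pi$. Since $\beta$ has distinct entries, the implicit function theorem gives exactly one solution $v_\Pi(\varepsilon)$ near $\Pi\beta$, and it is holomorphic in $\varepsilon$. So for some $\Pi$,
$$v_\Pi(w)=v_\Pi(w/2)\ne\Pi\beta$$
along a sequence $w\to0$. The equality then holds for all small $w$. Iterating it gives $v_\Pi(w)=v_\Pi(0)=\Pi\beta$, a contradiction.

Thus $\beta'=\Pi\beta$. For each $\Pi$, either $(\chi',\mathcal G')(\Pi\lambda)=(\chi,\mathcal G)(\lambda)$ identically, or this equality fails on the line $\lambda=s+\beta$ for almost every $\beta$. There are finitely many candidates and permutations. So for almost every $\beta$, each minimal realization can be relabeled to be rate equivalent to $(A,B,C)$, with $\beta'=\beta$. Proposition 1 now gives (a).

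***Step 4: Recover the whole network.***

Assume that there is no bottleneck. By Proposition 2, the relabeling moved only hidden species, and after rescaling them we have $(A',B',C')=(A,B,C)$.

By Step 2, $\alpha'=\Pi\alpha$ for a permutation matrix $\Pi$, and the experiment at dose $1$ gives $(\chi,\mathcal G)(s+\Pi\alpha)=(\chi,\mathcal G)(s+\alpha)$. For almost every $\alpha$, this implies $(\chi,\mathcal G)(\Pi\lambda)\equiv(\chi,\mathcal G)(\lambda)$. Applying Proposition 2 to $(\Pi^TA\Pi,\Pi^TB,C\Pi)$ gives a diagonal $D$ such that $\Pi D$ commutes with $A$ and fixes $B$. By controllability $\Pi D=I$. Hence $\Pi=I$ and $\alpha'=\alpha$.

**Claim 2.** *For almost every $\alpha$ the following holds. If $F'$ has the same linearization as $F$ and, with sensitivities $\alpha$, the same responses at the doses $0,\dots,h+1$, then $F'=F$ near the origin.*

This claim is also proved in the Appendix, and it gives (b). ∎

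A network can have more states than its transfer function shows, as in the main example of [2]. A background agent covers this case.

**Corollary 1.** *Suppose only that, in the graph of the linearization, every species is reached from the input and reaches a measured species. Add a third agent, with sensitivities $\gamma$ and dose $1$, to all $h+4$ experiments. For almost every $\gamma$, $\alpha$ and $\beta$, chosen in this order, each minimal realization has $h$ hidden states. If there is no bottleneck, it agrees with $F$ as in Theorem 1(b), except possibly for the diagonal of $A$.*

*Proof.* Bottlenecks do not depend on the diagonal of $A$. It therefore suffices to show that $F-[\gamma]x$ is minimal for some $\gamma$, and hence for almost all.

Take $\gamma$ with distinct entries and $\varepsilon$ small. Let $v^T$ be the left eigenvector of $\varepsilon A-[\gamma]$ near $e_j^T$, with $v_j=1$. The leading coefficient of $v^TB$ in $\varepsilon$ is a sum over the shortest paths from the input to $j$. Each path contributes its weight divided by $\prod_k(\gamma_k-\gamma_j)$, where $k$ runs over its species other than $j$. A shortest path is determined by its set of species, so this sum is not identically zero in $\gamma$. The eigenvector test gives controllability of $(A-[\gamma]/\varepsilon,B)$ for generic $\gamma$ and small $\varepsilon$. Observability is dual. ∎

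The next result shows that $h+4$ is within three of the optimal worst-case number of experiments.

**Proposition 3.** *Consider a minimal linear network with $p>h(2h+1)$, in which the hidden species act on no measured species except the first. Take any $h$ experiments, each with an arbitrary known change of the decay rates. Then another minimal network of the same order gives the same responses and has a different dynamical structure function.*

*Proof.* Let $a^T$ be the only nonzero row of $A_{12}$. By minimality, $(a^T,A_{22})$ is observable. In the columns of $[A\ \ B]$ that belong to the species $2,\dots,p$ and to the input, add $v^T$ to the first row and $X$ to the hidden rows. This introduces $(h+1)p$ unknowns.

In an experiment that changes the hidden decay rates by $\delta$, only the first row of $[W\ \ V]$ is affected. In those columns it changes by
$$\rho_\delta(s)=v^T+a^T(sI+[\delta]-A_{22})^{-1}X.$$
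The transfer function $G$ of that experiment is preserved if $\rho_\delta\,(G_2,\dots,G_p,1)^T=0$. The left side is proper, with a fixed denominator of degree $n+h$. So this imposes at most $p+2h+1$ homogeneous linear conditions.

Since $h(p+2h+1)<(h+1)p$, all $h$ experiments admit a common solution $(v,X)\ne0$. Scaling it down preserves minimality. By observability $\rho_0\neq0$, while $R$ is unchanged. Hence $[Q,P]$ changes. ∎

## IV. Illustrative example

**Example 1.** Let species $1,2$ be measured and species $3,4$ be hidden in the network
$$\dot x_1=-x_1+u,\qquad \dot x_2=-2x_2+x_4+u,$$
$$\dot x_3=-3x_3+u,\qquad \dot x_4=-4x_4+x_1+x_3.$$
The transfer function to $x_2$ is $\frac1{s+2}+\frac2{(s+1)(s+3)(s+4)}$, so the network is minimal. It has no bottleneck. Two independent signals enter each of $\{3,4\}$, $\{2,4\}$ and $\{2,3,4\}$, and at least two leave every other set with two or more species.

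Apply one agent with $\alpha_3\ne\alpha_4$. Put $\ell_j=s+j+t\alpha_j$ and $\theta=(\alpha_1-\alpha_4)/(\alpha_3-\alpha_4)$. Then $\ell_1=\theta\ell_3+(1-\theta)\ell_4+\theta-3$, and consequently
$$\frac1{\ell_4}\Big(\frac1{\ell_1}+\frac1{\ell_3}\Big)=\frac1{\ell_1}\Big(\frac{1-\theta}{\ell_3}+\frac{1+\theta}{\ell_4}+\frac{\theta-3}{\ell_3\ell_4}\Big).$$
With the same sensitivities, the following network therefore gives the same response at every dose:
$$\dot x_1=-x_1+u,\qquad \dot x_2=-2x_2+(1-\theta)x_3+x_4+u,$$
$$\dot x_3=-3x_3+x_1,\qquad \dot x_4=-4x_4+(1+\theta)x_1+(\theta-3)x_3.$$

Here species $3$ is driven by species $1$ instead of the input. Even the dynamical structure functions differ:
$$P_2=\frac1{s+2}\Big(1+\frac1{(s+3)(s+4)}\Big),\qquad P_2'=\frac1{s+2}.$$
So one generic agent is not enough for either part of Theorem 1. The false network is one of the candidates of Step 2. Two doses of almost any second agent eliminate it, and six experiments in total determine the true network.

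## V. Conclusions

Under (E.1) and (E.2), two generic agents and $h+4$ experiments determine the linearized dynamical structure function of every minimal network. In the absence of bottlenecks they determine the whole network, up to the names and units of its hidden species.

These are identifiability results for exact data. For a nonlinear network, each experiment consists of a full local input-output map. We have not given an efficient algorithm or a bound on the effect of noise, and the gap between $h+1$ and $h+4$ remains open.

## Appendix

### Proof of Claim 1

We encode $M$ by a finite subscheme of a plane curve, using a row of an adjugate matrix. This device is classical in the theory of determinantal representations [13].

Since $(A,B)$ is controllable and $B$ is a single column, each eigenspace of $A$ is a line. By observability, a generic row vector $c^T$ in the row space of $C$ vanishes on none of these lines. So $(A,B,c^T)$ is controllable and observable. Let
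$$g(\lambda)=c^T\operatorname{adj}([\lambda]-A)B.$$
Both $\chi$ and $g$ are affine in each variable, and they have no common zero on the line $\mathbb C\mathbf 1$. The top-degree term of $\chi$ is $\lambda_1\cdots\lambda_n$, so every nonconstant factor of $\chi$ has a zero on that line. Hence $\chi$ and $g$ are coprime.

*(i) The set $\mathcal Z=\{\chi=g=0,\ \nabla\chi=\nabla g=0\}\subset\mathbb C^n$ has codimension at least three.*

Fix $j$ and write $\chi=\lambda_j\chi_1+\chi_0$ and $g=\lambda_jg_1+g_0$, with coefficients independent of $\lambda_j$. Let $\mathcal Z_j$ be the common zero set of these four coefficients. Then
$$\mathcal Z\subseteq\mathcal Z_j\subseteq\{\chi=g=0\},$$
and the last set has codimension at least two. The set $\mathcal Z_j$, and hence each of its irreducible components, is invariant under translation along $e_j$. A component of $\mathcal Z$ of codimension two would be a component of every $\mathcal Z_j$. It would then be invariant under all translations, which is impossible.

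Now introduce the homogeneous polynomials
$$\bar\chi=\det(sI+t[\alpha]-wA),\qquad \bar g=c^T\operatorname{adj}(sI+t[\alpha]-wA)B.$$
They have no common zero on the line $t=0$ of $\mathbb P^2$. So they are coprime and define a finite subscheme $Z\subset\mathbb P^2$.

*(ii) For $\alpha$ outside a proper algebraic set, $Z$ has finitely many closed subschemes.*

We show that at each point of $Z$ at least one of the curves $\bar\chi=0$ and $\bar g=0$ is smooth. On the line $w=0$ we have $\bar\chi=\prod_j(s+t\alpha_j)$, so the first curve is smooth there when the $\alpha_j$ are distinct.

In the chart $w=1$, suppose that a common singular point exists for a Zariski dense set of $\alpha$. By generic smoothness, on some open subset of $\mathbb C^n$ we can choose it as a holomorphic function $(s(\alpha),t(\alpha))$. Necessarily $t(\alpha)\ne0$. Differentiate the identity
$$\chi\big(s(\alpha)+t(\alpha)\alpha\big)=0$$
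with respect to $\alpha$. The terms that contain derivatives of $s$ and $t$ vanish because the point is singular, leaving $t\nabla\chi=0$. Likewise $t\nabla g=0$. So an open set of vectors $\alpha$ has the form $(\lambda-s\mathbf 1)/t$ with $\lambda\in\mathcal Z$. By (i), such vectors form a set of dimension at most $n-1$, a contradiction.

Each local ring of $Z$ is therefore a finite-length quotient of a discrete valuation ring. Such a ring has finitely many ideals, which proves (ii).

*(iii) Distinct solutions of (6) give distinct closed subschemes of $Z$.*

Let $M$ satisfy (6), and put
$$N_M=sI+tM-wA,\qquad r_M=c^T\operatorname{adj}N_M.$$
Then $r_MB/\det N_M=\bar g/\bar\chi$. The right side is in lowest terms, and both denominators are monic in $s$ and have total degree $n$. Hence $\det N_M=\bar\chi$ and $r_MB=\bar g$. Setting $w=0$ shows that $M$ has the eigenvalues $\alpha_j$.

Let $J_M\subset\mathbb C[s,t,w]$ be the ideal generated by the $n$ entries of $r_M$, which are forms of degree $n-1$. It contains $\bar g$, and it contains $\bar\chi$ because $r_MN_M=\bar\chi c^T$. So it has codimension at least two and defines a closed subscheme of $Z$.

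The ideal $J_M$ is also generated by the maximal minors of the $n\times(n-1)$ matrix $N_MU$, where the columns of $U$ form a basis of $\ker c^T$. By the Hilbert–Burch theorem [14, Thm. 20.15], if such an ideal has codimension at least two, its quotient ring has a free resolution of length two. By the Auslander–Buchsbaum formula that quotient has positive depth. So $J_M$ is saturated, and it is determined by its subscheme.

Finally, suppose that $J_M=J_{\tilde M}$. Comparing the parts of degree $n-1$ gives $r_{\tilde M}=r_MT$ for a constant matrix $T$. At $t=0$ both rows equal $c^T\operatorname{adj}(sI-wA)$, whose entries are linearly independent over $\mathbb C$ by observability. Hence $T=I$. Then $r_MN_M=r_MN_{\tilde M}$, so $r_M(M-\tilde M)=0$, and the same independence gives $M=\tilde M$.

Statements (ii) and (iii) prove the claim, since a proper algebraic subset of $\mathbb C^n$ meets $\mathbb R^n$ in a null set. ∎

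### Proof of Claim 2

For $r\ge2$, let $\mathcal H_r$ be the space of complex homogeneous polynomials of degree $r$ in $(x,u)$. For $\tilde\delta=(\delta_0,\delta)\in\mathbb C^{n+1}$, define an operator on $\mathcal H_r$ by
$$L(\tilde\delta)\phi=\partial_x\phi\,\big((A-[\delta])x+Bu\big)-\delta_0u\,\partial_u\phi.$$
Letting it act on each component, define $\mathcal T(\tilde\delta)=L(\tilde\delta)-(A-[\delta])$ on $\mathcal H_r^n$.

We first show that almost every $\tilde\alpha=(\alpha_0,\alpha)\in\mathbb R^{n+1}$ has the following properties for all $r\ge2$:

- **(G.1)** $m\cdot\tilde\alpha\ne\alpha_j$ for all $1\le j\le n$ and all $m\in\mathbb N^{n+1}$ with $|m|=r$;
- **(G.2)** for each $t\in\mathbb C$, either $(C,A_t)$ is observable or $\mathcal T(t\tilde\alpha)$ is invertible.

Property (G.1) excludes countably many hyperplanes. For (G.2), let $\mathcal U$ be the set of $\tilde\delta$ for which $(C,A-[\delta])$ is unobservable. It is algebraic, does not contain $0$, and is invariant under translation along $\mathbf 1$. Euler's identity gives
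$$\mathcal T(\tilde\delta+\sigma\mathbf 1)=\mathcal T(\tilde\delta)-(r-1)\sigma I,$$
so $\det\mathcal T$ does not vanish identically on any component of $\mathcal U$. Hence $\mathcal U\cap\{\det\mathcal T=0\}$ has dimension at most $n-1$. The lines through the origin that meet it fill a set of dimension at most $n$, which gives (G.2). By Fubini's theorem, almost every $\alpha$ admits a real $\alpha_0$ with both properties. Fix such a pair, and write $L_t=L(t\tilde\alpha)$.

Suppose that $F'\neq F$. Let $\kappa\in\mathcal H_r^n$ be the nonzero homogeneous part of $F'-F$ of lowest degree, so that $r\ge2$. Fix a tested dose $t$ and apply the input $\varepsilon u$. Both states are $\varepsilon x+O(\varepsilon^2)$, and their difference is $\varepsilon^r\xi+O(\varepsilon^{r+1})$, where
$$\dot x=A_tx+Bu,\qquad\dot\xi=A_t\xi+\kappa(x,u).$$
The responses agree, so $C\xi=0$. Writing $\partial$ for the time derivative, (4) gives $E(\partial,t)\,\kappa(x,u)=0$ wherever $u$ is smooth.

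By controllability, we can steer $x$ to any point and then continue with an input that satisfies $\dot u=-t\alpha_0u$ and starts from any value. Along this continuation, $\partial$ acts on $\mathcal H_r$ as $L_t$. Therefore
$$E(L_t,t)\,\kappa=0.\tag{9}$$
The left side has degree at most $h$ in $t$ and vanishes at $h+2$ doses. So (9) holds for all $t$.

Split $\kappa=(\kappa_1,\kappa_2)$ into measured and hidden parts. The operator $N_{22}(L_t,t)$ on $\mathcal H_r^h$ is affine in $t$. Its coefficient of $t$ is diagonal in the monomial basis, with entries $\alpha_j-m\cdot\tilde\alpha$. By (G.1), the function
$$\eta_2(t)=N_{22}(L_t,t)^{-1}\kappa_2$$
is rational and tends to zero as $t\to\infty$.

Equation (9) now reads $(\det N_{22})(L_t,t)\,(\kappa_1-N_{12}\eta_2)=0$. The operator in front is invertible whenever $N_{22}(L_t,t)$ is, so $\kappa_1=N_{12}\eta_2$. Hence $\eta=(0,\eta_2)$ satisfies
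$$\mathcal T(t\tilde\alpha)\,\eta=\kappa,\qquad C\eta=0.$$

The first equation shows that $\eta$ has no pole where $\mathcal T(t\tilde\alpha)$ is invertible. It also gives the recursion
$$CA_t^{k+1}\eta=L_t\,CA_t^k\eta-CA_t^k\kappa.$$
Starting from $C\eta=0$, we find that every $CA_t^k\eta$ is polynomial in $t$. So $\eta$ has no pole where $(C,A_t)$ is observable.

By (G.2), $\eta$ has no poles at all. Since it vanishes at infinity, $\eta=0$. Then $\kappa=0$, a contradiction. ∎
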